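\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{claim}{Claim}
\newcommand{\Hs}{H_{\mathrm{score}}}
\newcommand{\Hm}{H_{\mathrm{max}}}
\newcommand{\Hc}{H_{\mathrm{consist}}}
\newcommand{\Htr}{H_{\mathrm{trans}}}
\newcommand{\dmax}{\delta_{\mathrm{max}}}
\newcommand{\dcon}{\delta_{\mathrm{consist}}}
\newcommand{\dtr}{\delta_{\mathrm{trans}}}

\title{\Large\textbf{Penalty Weights for Bayesian Network Structure Learning\\ Using a Single Pivot}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of O'Gorman, Perdomo-Ortiz, Babbush, Aspuru-Guzik, and Smelyanskiy that, for penalty weights above explicit bounds, the ground states of their Hamiltonian encode optimal Bayesian network structures. The main step applies one quicksort partition to the order bits of a ground state. The proof uses no iterated repair and no lemma on reversing arcs in tournaments. It also needs weaker hypotheses: the consistency weights lose a factor of $n-2$, where $n$ is the number of network variables, and the transitivity weights need not be equal.
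\end{abstract}

\section{Introduction}
\label{sec:introduction}
A Bayesian network describes the dependences among random variables by a directed acyclic graph (DAG). Finding the DAG that best explains a data set, known as \textsc{Bayesian Network Structure Learning} (\textsc{BNSL}), is \textsc{NP}-hard \cite{chickering}. O'Gorman et al.\ \cite{ogorman} made the problem accessible to quantum annealers by mapping it to \textsc{Quadratic Unconstrained Binary Optimization} (\textsc{QUBO}). Their mapping has since been applied to gene regulatory pathways \cite{balu} and adapted to gate-model algorithms \cite{soloviev}, and the same transitivity penalty is used in consensus ranking \cite{franch}.

The mapping encodes a digraph together with a tournament, which is meant to be a topological order of the digraph. It penalizes vertices with too many parents, arcs that disagree with the tournament, and directed triangles of the tournament. The main theorem of \cite{ogorman} (``Overall Sufficiency'', Claim 9 of the arXiv version) gives weights for these penalties that force every ground state to encode an optimal DAG.

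The original proof passes through eight preliminary claims. It removes surplus parents by one iteration and 2-cycles by a second. It then computes the effect of reversing one arc of the tournament, in order to show that an optimal tournament agrees with the digraph; this is where a factor of $n-2$ enters. A third iteration removes the longer cycles. That iteration needs equal transitivity weights, and it rests on the fact, stated there without proof, that in any non-transitive tournament some single reversal lowers the number of directed triangles. The closest later result we know is that of Shikuri \cite{shikuri}, for a more economical encoding of the parent sets. A version of that paper supplies an argument that the triangles can be removed by successive single reversals. The common transitivity weight and the factor of $n-2$ remain in its theorem.

The difficulty with a single reversal is that it can create triangles as well as destroy them, so the two must be counted against each other. We instead reverse, all at once, the arcs that lie opposite one vertex in directed triangles. This creates no triangle, and it destroys a different one for each arc reversed. The move is the partition step of quicksort. Its use on tournaments, with each backward arc charged to the triangle it forms with the pivot, is taken from the analysis of \textsc{KwikSort} by Ailon, Charikar, and Newman \cite{acn}. The other two penalties are handled by deleting one arc, as \cite{ogorman} does for surplus parents and for 2-cycles. Our contribution is to observe that these three moves, each applied once to a ground state, prove the whole theorem.

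Section~\ref{sec:background} states the problem, and Section~\ref{sec:mapping} recalls the mapping. Section~\ref{sec:weights} gives the bounds on the penalty weights, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples} contains two examples that the proofs do not need.

\section{Background}
\label{sec:background}

\subsection{\textsc{Bayesian Network Structure Learning}}
We identify a loopless digraph $G$ on $\{1,\dots,n\}$, $n\geq2$, with its set of arcs. Vertex $i$ has parent set $\Pi_i=\{j:(j,i)\in G\}$ and in-degree $d_i=|\Pi_i|$. An instance of \textsc{BNSL} consists of an integer $m\geq1$ and a score
\begin{equation}
s(G)=\sum_{i=1}^n s_i(\Pi_i).
\end{equation}
Call $G$ \emph{valid} if it is a DAG with $d_i\leq m$ for all $i$. The task is to minimize $s$ over the valid digraphs. In \cite{ogorman}, $s$ is the negative logarithm of the Bayesian Dirichlet likelihood of the data. Here the $s_i$ may be arbitrary real functions.

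\subsection{Quantum Annealing}
A quantum annealer searches for a \emph{ground state}, that is, a minimizer, of a quadratic function of bits called the Hamiltonian. Constraints must be built into this function as weighted penalties. A device has limited range and precision, so one wants the weights to be as small as correctness allows.

\section{Mapping BNSL to QUBO}
\label{sec:mapping}
The construction in this section is that of \cite{ogorman}. The arc bits $\mathbf d=(d_{ij})_{i\neq j}$ encode the digraph $G=\{(i,j):d_{ij}=1\}$. All weights $\delta$ are positive, and their superscripts are unordered.

\subsection{Score Hamiltonian}
Let
\begin{equation}
\Hs(G)=\sum_{i=1}^n\ \sum_{\substack{J\subseteq\{1,\dots,n\}\setminus\{i\}\\ |J|\leq m}} w_i(J)\prod_{j\in J}d_{ji},
\qquad
w_i(J)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}s_i(K).
\end{equation}
By inclusion--exclusion, $\Hs(G)=s(G)$ whenever all in-degrees are at most $m$. We use no other property of $\Hs$.

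\subsection{Max Hamiltonian}
Each vertex has a slack integer $y_i\geq0$, written in binary with $\lceil\log_2(m+1)\rceil$ bits, and
\begin{equation}
\Hm(\mathbf d,\mathbf y)=\sum_{i=1}^n\dmax^{(i)}(m-d_i-y_i)^2.
\end{equation}
Write $x_+=\max\{0,x\}$. The best choice of slack is $y_i=(m-d_i)_+$, for which the $i$th term equals $\dmax^{(i)}(d_i-m)_+^2$.

\subsection{Acyclicity}
The order bits $\mathbf r=(r_{ij})_{i<j}$ encode a tournament $T$, which contains $(i,j)$ if $r_{ij}=1$ and $(j,i)$ otherwise. Let
\begin{align}
\Hc(\mathbf d,\mathbf r)&=\sum_{i<j}\dcon^{(ij)}\bigl[d_{ji}r_{ij}+d_{ij}(1-r_{ij})\bigr],\\
\Htr(\mathbf r)&=\sum_{i<j<k}\dtr^{(ijk)}\bigl[r_{ij}r_{jk}(1-r_{ik})+(1-r_{ij})(1-r_{jk})r_{ik}\bigr].
\end{align}
The first bracket is $1$ if $G\setminus T$ has an arc between $i$ and $j$, and is $0$ otherwise. The second, whose cubic terms cancel, is $1$ if the triple $\{i,j,k\}$ is \emph{cyclic}, meaning that it spans a directed triangle of $T$, and is $0$ otherwise.

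\subsection{Total Hamiltonian}
The total Hamiltonian is $H=\Hs+\Hm+\Hc+\Htr$. Its minimum over $\mathbf y$ is
\begin{equation}
\label{eq:energy}
E(G,T)=\Hs(G)+\sum_{i=1}^n\dmax^{(i)}(d_i-m)_+^2
+\sum_{(i,j)\in G\setminus T}\dcon^{(ij)}
+\sum_{\{i,j,k\}\text{ cyclic in }T}\dtr^{(ijk)}.
\end{equation}
We may therefore regard a ground state of $H$ as a pair $(G,T)$ that minimizes $E$.

For $m>2$, one obtains a \textsc{QUBO} instance by replacing $\Hs$ with a quadratic function whose minimum over additional ancilla bits is $\Hs$. Minimizing over those bits as well gives the same $E$, so everything below applies to that instance too.

\section{Penalty Weights}
\label{sec:weights}
Each of the three penalties has its own bound, which makes that penalty vanish in every ground state whatever the other weights are. We state the bounds here with the idea behind each, and prove them in Appendix~\ref{app:proofs}.

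\subsection{Auxiliary Quantity}
As in \cite{ogorman}, let $\Delta_{ij}$ be the most that deleting the arc $(i,j)$ can cost:
\begin{equation}
\Delta_{ij}=\max_{G\ni(i,j)}\bigl(\Hs(G\setminus\{(i,j)\})-\Hs(G)\bigr)_+,
\end{equation}
where $G$ ranges over all digraphs containing the arc, valid or not. Summing these costs, and using $\Delta_{ij}\geq0$ for arcs that are already absent, we have for every digraph $G$ and every set $F$ of arcs
\begin{equation}
\label{eq:deletion}
\Hs(G\setminus F)-\Hs(G)\leq\sum_{(i,j)\in F}\Delta_{ij}.
\end{equation}
It is visible in \eqref{eq:energy} that deleting arcs from $G$ raises no penalty term.

\subsection{``Maximum'' Penalty Weights}
A vertex with too many parents gains by giving up any one of them.

\begin{restatable}[``Maximum'' Weights]{claim}{maxclaim}
\label{claim:max}
If $\dmax^{(i)}>\max_{j\neq i}\Delta_{ji}$ for all $i$, then every ground state $(G,T)$ has $d_i\leq m$ for all $i$.
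\end{restatable}

\subsection{``Cycle'' Penalty Weights}
We resolve a disagreement between $G$ and $T$ by deleting the arc from $G$. This leaves $T$ alone, so the transitivity weights do not enter.

\begin{restatable}[``Consistency'' Weights]{claim}{consistclaim}
\label{claim:consist}
If $\dcon^{(ij)}>\max\{\Delta_{ij},\Delta_{ji}\}$ for all $i<j$, then every ground state $(G,T)$ has $G\subseteq T$.
\end{restatable}

We remove cyclic triples by pivoting on a vertex. Each arc reversed in $T$ is deleted from $G$, and the triangle that it formed with the pivot pays for the deletion.

\begin{restatable}[``Transitivity'' Weights]{claim}{transclaim}
\label{claim:trans}
If $\dtr^{(ijk)}>\max\{\Delta_{ab}:a,b\in\{i,j,k\},\ a\neq b\}$ for all $i<j<k$, then in every ground state $(G,T)$ the tournament $T$ has no cyclic triple.
\end{restatable}

\subsection{Overall Sufficiency}
The main theorem of \cite{ogorman} assumes that, for all distinct $i,j,k$,
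\begin{equation}
\label{eq:original}
\dmax^{(i)}>\max_{l\neq i}\Delta_{li},\qquad
\dtr^{(ijk)}=\dtr>\max_{a\neq b}\Delta_{ab},\qquad
\dcon^{(ij)}>(n-2)\max_{l\notin\{i,j\}}\dtr^{(ijl)}.
\end{equation}
The last maximum presupposes $n\geq3$; for $n=2$ see Appendix~\ref{app:examples}. That theorem is the final sentence of the following claim.

\begin{restatable}[Overall Sufficiency]{claim}{overallclaim}
\label{claim:overall}
Suppose that the weights satisfy the bounds of Claims~\ref{claim:max}, \ref{claim:consist}, and~\ref{claim:trans}. Then the digraphs encoded by ground states of $H$ are exactly the minimizers of $s$ among DAGs with all in-degrees at most $m$, and the ground-state energy is their score. In particular, this holds for $n\geq3$ under \eqref{eq:original}.
\end{restatable}

\section{Conclusion}
\label{sec:conclusion}
The correctness of the mapping of \cite{ogorman} follows from two arc deletions and one pivot. The three resulting bounds are instances of one rule: each weight must exceed $\Delta_{ab}$ for every arc $(a,b)$ that its constraint concerns. In particular, any single number above $\max_{a\neq b}\Delta_{ab}$ can serve as all of the weights. These statements concern ground states only, and we make no claim about the running time of an annealer.

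\appendix
\section*{Appendix}

\section{Proofs of Penalty Weight Lower Bounds}
\label{app:proofs}
In each of the first three proofs, we suppose that a ground state $(G,T)$ violates the conclusion and reach a contradiction by lowering $E$.

\maxclaim*
\begin{proof}
If $d_i>m$, delete any arc $(j,i)$ of $G$. The positive integer $(d_i-m)_+^2$ decreases, so $E$ changes by at most $\Delta_{ji}-\dmax^{(i)}<0$.
\end{proof}

\consistclaim*
\begin{proof}
If $(i,j)\in G\setminus T$, delete it from $G$. Its consistency penalty disappears, so $E$ changes by at most $\Delta_{ij}-\dcon^{(ij)}<0$.
\end{proof}

\transclaim*
\begin{proof}
Suppose that a vertex $v$ lies in a cyclic triple. Let
\begin{equation}
A=\{a:(a,v)\in T\},\qquad B=\{b:(v,b)\in T\},\qquad F=T\cap(B\times A).
\end{equation}
The cyclic triples containing $v$ are the triples $\{a,v,b\}$ with $(b,a)\in F$, one for each arc of $F$. Thus $F\neq\emptyset$. Obtain $T'$ from $T$ by reversing the arcs of $F$, and let $G'=G\setminus F$.

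In $T'$, every arc between two of the blocks $A,\{v\},B$ points from the earlier block to the later one. A cyclic triple of $T'$ therefore lies inside $A$ or inside $B$, where $T'$ agrees with $T$. So no cyclic triple has been created, and all those containing $v$ are gone.

The other penalties do not rise. Indeed, no in-degree has grown, and $G'\setminus T'\subseteq G\setminus T$ because the arcs that left $T$ are absent from $G'$. With \eqref{eq:deletion}, this gives
\[
E(G',T')-E(G,T)\leq\sum_{(b,a)\in F}\bigl(\Delta_{ba}-\dtr^{(avb)}\bigr)<0. \qedhere
\]
\end{proof}

\overallclaim*
\begin{proof}
Let $(G,T)$ be a ground state. If $(i,j),(j,k)\in T$, then Claim~\ref{claim:trans} excludes $(k,i)$, so $(i,k)\in T$. Hence $T$ is a linear order. By Claims~\ref{claim:max} and~\ref{claim:consist}, $G$ has in-degrees at most $m$ and is contained in $T$. So $G$ is valid, all penalties vanish, and $E(G,T)=s(G)$.

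Conversely, any valid $G'$, paired with a topological order $T'$ of it, has $E(G',T')=s(G')$. Thus $s(G)\leq s(G')$, with equality exactly when $(G',T')$ is also a ground state.

Finally, for $n\geq3$ the conditions \eqref{eq:original} include the bound of Claim~\ref{claim:max} and give $\dcon^{(ij)}>\dtr>\max_{a\neq b}\Delta_{ab}$, which implies the other two bounds.
\end{proof}

\section{Examples}
\label{app:examples}

\paragraph{The bounds are tight for general scores.}
Let $S$ be a set of $m+1$ arcs into one vertex, a 2-cycle, or a directed triangle, and take $s(G)=-|G\cap S|$. Then $\Hs=s$, and $\Delta_{ij}$ is $1$ on $S$ and $0$ elsewhere. No valid digraph contains $S$, so every state with a valid digraph has energy at least $1-|S|$.

In the first case, let $T$ be a linear order containing $S$. In the second, let $T$ be any linear order. In the third, let $T$ consist of the triangle $S$ followed by the other vertices in a linear order. In each case exactly one penalty term is nonzero, and $E(S,T)=\delta-|S|$, where $\delta$ is the weight of that term. Our bound on this weight is $\delta>1$, and for $\delta\leq1$ some ground state is invalid. The 2-cycle also shows that for $n=2$ the last condition of \eqref{eq:original} cannot be read as $\dcon^{(12)}>0$.

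\paragraph{Single reversals fail for unequal weights.}
Let $T$ be the tournament on $\mathbb Z_7$ in which $(i,j)\in T$ when $j-i\in\{1,2,4\}$. The triple $\{0,1,3\}$ is cyclic. Since $1\equiv4+4$, $2\equiv1+1$, and $4\equiv2+2$, every arc $(i,j)$ is accompanied by a path $i\to k\to j$, so reversing the arc creates a cyclic triple. Give weight $1$ to the cyclic triples of $T$ and weight $6$ to the others. An arc lies in only five triples, so every single reversal raises $\Htr$. The pivot in the proof of Claim~\ref{claim:trans} lowers $\Htr$ for any positive weights.

\end{document}
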